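# Weak Side Information Can Replace Commitment in Strategic Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*—Information theoretic models of strategic communication usually let the transmitter commit to its encoder. This paper removes the commitment and studies exact Nash equilibria on long blocks. The message is unconstrained, and the receiver privately observes the source in Gaussian noise at a sufficiently small positive signal-to-noise ratio. In the quadratic-Gaussian setting, under a condition that holds whenever source and bias are nonnegatively correlated, such equilibria come arbitrarily close to every Pareto efficient outcome of the game with commitment, from the Stackelberg solution to full revelation. Without side information, these outcomes are in general out of reach at every block length. For finite alphabets and generic receiver costs, equilibria approach full revelation whenever the transmitter strictly prefers it to no revelation. The equilibria hide the report in a list that the side information can only just decode, so that a biased report is lost among the decoys.

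## I. INTRODUCTION

Suppose that a transmitter knows a source $X$ and a bias $\theta$, and wants the receiver's estimate to be near $X+\theta$, while the receiver wants it near $X$. Akyol, Langbort and Başar [1], [2] solved this problem for a transmitter that commits to its encoder, as in Bayesian persuasion [3]. They distinguished two benefits of receiver side information (SI): it improves the estimate, and it lowers the rate. Le Treust and Tomala [4] treated finite alphabets with SI, also under commitment. Commitment is a strong assumption, since the transmitter would like to abandon its encoder once the decoder is fixed. Without it, the game is one of cheap talk [5].

This paper shows that SI has a third benefit: it makes messages credible. Unlike the other two, this benefit does not vanish as the SI becomes weak. For example, let $X$ and $\theta$ be independent with unit variance. Without SI, both agents incur distortion at least $1/2$ in every equilibrium, at every block length. With sufficiently weak SI about $X$ and long blocks, equilibria approach the whole efficient frontier. It runs from the Stackelberg pair of transmitter and receiver distortions $(0.382,0.276)$ to the full revelation pair $(1,0)$. Theorem 2 gives the general Gaussian statement. Theorem 3 gives nearly full revelation in finite games where the receiver's optimal actions are unique and the transmitter prefers full revelation to none.

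The construction is a form of binning [6]. The transmitter sends a list of one report and many decoys, and the receiver uses the SI to find the report. The list is so long that this barely succeeds. A more biased report is less correlated with the SI, and the receiver cannot find it. The difficulty is to obtain an *exact* equilibrium. The SI has full support, so the receiver cannot threaten to punish a failed statistical test: it must follow Bayes' rule at rare observations too. Likewise, the transmitter must be optimizing at atypical source blocks.

Two lines of earlier work are closest. The first links many decisions, without SI, through quotas, rankings or message frequencies [7]–[10]. Our use of group elements as messages extends the rankings of Chakraborty and Harbaugh [8]. These devices do not deter a lie that preserves the distribution of messages. In information theory, [11] studies approximate equilibria of the block game without SI and leaves the exact case as a conjecture, and [12] finds exact equilibria for a known constant bias.

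The second line gives the receiver private information in a single decision. This often hinders communication; see [13], which studies infinitesimal information, and its references. It can also serve as a key [14], or as a cross-check when the receiver secretly designs the transmitter's information [15]. With transfers and commitment, weak correlation suffices to elicit the truth [16]. Here the SI is exogenous, the transmitter knows the source, and neither agent can pay or commit.

## II. PRELIMINARIES

### A. Notation

We write $u\cdot v$ for the inner product, $|u|$ for the Euclidean norm, and $z_+=\max(z,0)$. Logarithms are natural. The terms $o(1)$ and "whp" (with probability tending to one) refer to the limit of vanishing signal-to-noise ratio, along which the block length grows. They are uniform over the priors and typical blocks under consideration.

### B. The Game Without Commitment

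The pairs $(X_i,\theta_i)$, $i\le n$, are i.i.d. The transmitter observes them and sends a possibly random message $M\in\mathbb R$, which can encode an element of any standard Borel space. The receiver observes $M$ and
$$W_i=\sqrt\gamma\,\phi(X_i)+N_i,\qquad i\le n, \tag{1}$$
where the $N_i$ are independent standard Gaussian vectors. The transmitter does not observe $W^n$. The receiver outputs $\hat X^n$, and the costs are
$$D_E=\frac1n\sum_i\mathbb E\,d_E(X_i,\theta_i,\hat X_i),\qquad D_D=\frac1n\sum_i\mathbb E\,d_D(X_i,\hat X_i).$$
An *equilibrium* is a pair of strategies at which neither agent can lower its cost, by any amount, by deviating alone.

**Quadratic-Gaussian (Q-G) Setting**: $(X,\theta)$ is zero-mean Gaussian with covariance $\begin{bmatrix}1&\rho\\ \rho&r\end{bmatrix}$, where $r>\rho^2$. Also $\phi(x)=x$, $d_E=(x+\theta-\hat x)^2$ and $d_D=(x-\hat x)^2$.

**Finite Setting**: $X$, $\theta$ and $\hat X$ take finitely many values, and $X$ has a law $p$ with full support on at least two values. The map $\phi$, with values in $\mathbb R^d$, is one-to-one. We shift and scale it so that $\mathbb E\phi(X)=0$ and $\mathbb E|\phi(X)|^2=1$.

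**Definition 1.** *A pair $D=(D_E,D_D)$ is attainable with weak SI if, for every $\varepsilon>0$, there is $\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0)$ and all sufficiently large $n$, some equilibrium has costs within $\varepsilon$ of $D$.*

The attainable pairs form a closed set. It suffices to find one good block length for each small $\gamma$. Indeed, playing an equilibrium independently on consecutive sub-blocks, and saying nothing about the leftover letters, is again an equilibrium.

### C. An Overview of the Q-G Benchmarks

Write $T=X+\theta=(1+\rho)X+\omega X'$, where $\omega=\sqrt{r-\rho^2}$ and $X'$ is standard Gaussian and independent of $X$. Let $\sigma_T^2=1+2\rho+r$ and $A=\sqrt{1+4(r+\rho)}$.

**Theorem 1** ([2]). *With commitment, no SI and $n=1$, the transmitter's optimal strategy reveals $X+\alpha\theta$, where $\alpha=2/(1+A)$.*

More generally, revealing $cX+\sqrt{1-c^2}\,X'$, with $0\le c\le1$, gives the costs
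$$D(c)=\big(\sigma_T^2-g(c),\ 1-c^2\big),$$
where
$$t(c)=(1+\rho)c+\omega\sqrt{1-c^2},\qquad g(c)=2c\,t(c)-c^2.$$
Define $\psi^*\in(0,\pi/2)$ by $\cos2\psi^*=(1+2\rho)/A$ and $\sin2\psi^*=2\omega/A$. Then
$$g(\cos\psi)=\tfrac12\big(1+2\rho+A\cos(2\psi-2\psi^*)\big). \tag{2}$$
Thus $g$ is largest at $c^*=\cos\psi^*$, which is the strategy of Theorem 1. Full revelation is $c=1$. For $\rho>-1$, revealing $T$ is $c_T=(1+\rho)/\sigma_T$.

The next lemma identifies $\{D(c):c^*\le c\le1\}$ as the efficient frontier, and limits what cheap talk can do without SI. Part (a) is the usual second-moment bound (cf. [17]).

**Lemma 1.** *Let $\rho>-1/2$.*

*(a) For every $n$, every $\gamma\ge0$ and every transmitter strategy, a best response of the receiver gives costs that are coordinatewise at least $D(c)$, for some $c\in[c^*,1]$.*

*(b) For $\gamma=0$ and every $n$, all equilibrium costs lie on the segment joining $D(0)$ and $D(c_T)$.*

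*Proof.* Let $v=\mathbb E|\hat X^n|^2/n$. Since $\hat X^n$ is a conditional mean, $v=\mathbb E[X^n\cdot\hat X^n]/n$ and $D_D=1-v$.

(a) We have $\mathbb E|\hat X^n-vX^n|^2=nv(1-v)$. Hence $\mathbb E[X'^n\cdot\hat X^n]\le n\sqrt{v(1-v)}$, and $D_E\ge\sigma_T^2-g(\sqrt v)$. Take $c=\max(\sqrt v,c^*)$.

(b) For almost every message, the estimate is almost surely a fixed vector. By the transmitter's optimality, $\hat X^n$ is almost surely a point nearest to $T^n$ in the closure of the set of these vectors. Nearest points are unique Lebesgue almost everywhere, so $\hat X^n$ is a function of $T^n$. Since $\mathbb E[X|T]=c_TT/\sigma_T$, we obtain $v\le c_T^2$ and $D_E=\sigma_T^2-2v\sigma_T/c_T+v$. □

If $\rho>-1/2$ and $r+\rho>0$, then $\alpha<1$ and $c_T<c^*$. The segment in (b) is then disjoint from the frontier.

## III. SYMMETRIC EQUILIBRIUM

This section reduces the construction of an exact equilibrium to estimates that need only hold approximately.

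Let $\mathcal G$ be the orthogonal group of $\mathbb R^n$ in the Q-G setting, and the group of permutations of the positions in the finite setting. It acts on blocks $s=(x^n,\theta^n)$ and preserves the source law, the channel (1) and the costs. An orbit is determined by the empirical second moments in the first setting, and by the joint empirical frequencies in the second. A block is *typical* if each of these differs from its expectation by less than $n^{-1/4}$. Atypical blocks have probability at most $Ce^{-\sqrt n/C}$, for a constant $C$.

Fix a finite subgroup $\mathcal H\subset\mathcal G$. Fix also an $\mathcal H$-invariant, relatively closed set $\mathcal C$ of typical blocks that meets every typical orbit. Let $\mathcal M$ be the set of $\mathcal H$-invariant laws $\mu$ on blocks such that

- the orbit has the same distribution under $\mu$ as under the source;
- typical blocks outside $\mathcal C$ have $\mu$-measure zero.

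A *Bayes rule* for $\mu$ is an optimal, possibly randomized, receiver rule $h(w^n)$ for the prior $\mu$ when there is no message. Let $J_h(s)$ be the transmitter's expected cost under $h$ when the block is $s$.

**Lemma 2.** *Suppose that, for every $\mu\in\mathcal M$ and every Bayes rule $h$ for $\mu$, all minimizers of $J_h$ on each typical orbit lie in $\mathcal C$. Then there is such a pair $(\mu,h)$ for which $\mu$-almost every block minimizes $J_h$ on its orbit. The game has an equilibrium with the same costs as $(\mu,h)$.*

*Proof.* The set $\mathcal M$ is convex. It is nonempty: select a block measurably from each orbit, inside $\mathcal C$ if the orbit is typical, and average over $\mathcal H$. It is weakly compact, because the law of $|s|$ is fixed and the excluded set is open.

We first find $\mu\in\mathcal M$ and a Bayes rule $h$ for it, with $J_h$ invariant under $\mathcal H$, such that $\mu$ minimizes $\int J_h\,d\mu'$ over $\mu'\in\mathcal M$.

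In the Q-G setting, the Bayes rule is the posterior mean $h_\mu(w)$, which is jointly continuous in $(\mu,w)$. The likelihood of a source sequence $\xi$ decreases in $|\sqrt\gamma\xi-w|$, so
$$|\sqrt\gamma\, h_\mu(w)-w|^2\le\int|\sqrt\gamma\,\xi-w|^2d\mu .$$
Thus $J_{h_\mu}(s)$ is jointly continuous and grows at most quadratically in $s$, uniformly in $\mu$. Since the law of $|s|$ is fixed, $\int J_{h_\mu}d\mu'$ is continuous on $\mathcal M^2$. It is linear in $\mu'$, so the Kakutani–Fan–Glicksberg theorem [18] gives the required fixed point.

In the finite setting, a rule matters only through the stochastic matrix from $x^n$ to $\hat x^n$ that it induces. The $\mathcal H$-invariant matrices of this kind form a compact convex set, by weak-* compactness of randomized rules. Averaging over $\mathcal H$ shows that the receiver loses nothing by using them. Both costs are bilinear in $\mu$ and the matrix, so the same theorem applies.

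Now select a minimizer of $J_h$ measurably from each orbit and average over $\mathcal H$. By hypothesis, the resulting law belongs to $\mathcal M$. Hence $\mu$ is itself concentrated on minimizers.

To build the equilibrium, draw $S'\sim\mu$ and an independent uniform $M\in\mathcal G$, and put $S=M^{-1}S'$. Then $S$ has the source law. The transmitter uses the conditional law of $M$ given $S$. The receiver outputs $M^{-1}h(MW^n)$, and treats any message outside $\mathcal G$ as the identity. Given $M$, the block $MS$ has law $\mu$, so the receiver is best responding. A transmitter that holds $s$ and sends $\sigma\in\mathcal G$ incurs $J_h(\sigma s)$. Since $MS=S'$ minimizes $J_h$ on its orbit, the transmitter is also best responding. □

To verify the hypothesis, we must understand the posterior for an arbitrary prior in $\mathcal M$ and an arbitrary typical true block. Put
$$\Gamma=\gamma n,\qquad \Phi(x)=n^{-1/2}(\phi(x_i))_{i\le n}.$$
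If the true source sequence is $x$, the receiver sees $w=\sqrt\Gamma\,\Phi(x)+N$. The posterior is proportional to $\Lambda\,d\mu$, where
$$\Lambda(\xi)=\exp\big(\sqrt\Gamma\,\Phi(\xi)\cdot w-\Gamma|\Phi(\xi)|^2/2\big).$$
We call $Z_F=\int_F\Lambda\,d\mu$ the *weight* of a set $F$. From now on, $\langle\cdot\rangle$ is the posterior average and $\mathbb E$ is the expectation over $N$.

**Lemma 3.** *If $\Gamma=O(\log n)$ and $\int\Phi\,d\mu=0$, then for typical true blocks*
$$\mathbb E\big\langle(1+|\Phi|^2)\mathbf 1_{\rm atypical}\big\rangle=o(1).$$

*Proof.* By Jensen's inequality, the total weight is at least $e^{-\Gamma/2}$. Also $\mathbb E\Lambda(\xi)\le e^{2\Gamma|\Phi(\xi)|}$. The law of $|\Phi|$ under $\mu$ is its law under the source. By Cauchy–Schwarz, the left side is therefore at most $n^{O(1)}\mu(\text{atypical})^{1/2}$. □

Conditioning the prior on $\mathcal C$ thus changes the posterior by $o(1)$ in expected total variation, and the posterior mean of $\Phi$ by $o(1)$ in $L^2$.

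The last lemma concerns priors that are spread over many directions. It uses the truncated second moment method of sparse detection (cf. [19], [20]).

**Lemma 4.** *Fix $C,b,b'$, let $K\to\infty$, and put $\ell=\log K$. Under a law $\nu$, let $\zeta=\varrho u$, where*
$$|u|=1,\qquad 0\le\varrho\le b\sqrt{2\ell},\qquad \int uu^{\mathsf T}d\nu\preceq (C/K)I.$$
*Let $|v|\le b'\sqrt{2\ell}$, $\Lambda=\exp(\zeta\cdot(v+N)-\varrho^2/2)$ and $Z=\int\Lambda\,d\nu$. For every $\varepsilon>0$, the following hold with probability tending to one, uniformly in $\nu$, $v$ and the dimension.*

*(a) $Z\ge K^{-(b-1)_+^2-\varepsilon}$.*

*(b) If $b'<1$, then $Z\le K^\varepsilon$.*

*(c) If $b<1$ and $b'<1$, then $\big|Z^{-1}\int\zeta\Lambda\,d\nu\big|\le\varepsilon\sqrt\ell$.*

*Proof.* Let $\mathcal A=\{|\zeta\cdot v|>1\}$. By Chebyshev's inequality, $\nu(\mathcal A)=O(\ell^2/K)$. Let $\kappa>0$ be small.

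(a) Put $\tau=\min(\varrho,(1-\kappa)\sqrt{2\ell})$ and $I_\zeta=\mathbf 1\{\tau\le u\cdot N\le\tau+1\}$. Then $p_\zeta=\mathbb EI_\zeta=e^{-\tau^2/2+o(\ell)}$. The variable $Y=\int_{\mathcal A^c}(I_\zeta/p_\zeta)\,d\nu$ has mean $1-o(1)$.

For pairs with $|u\cdot u'|\le\ell^{-2}$, comparing Gaussian densities gives $\mathbb EI_\zeta I_{\zeta'}\le(1+o(1))p_\zeta p_{\zeta'}$. The other pairs have mass at most $C\ell^4/K$, and for them
$$\mathbb EI_\zeta I_{\zeta'}/(p_\zeta p_{\zeta'})\le K^{(1-\kappa)^2+o(1)}.$$
Hence $\mathbb EY^2\le1+o(1)$, and $Y\to1$ in probability. On $\mathcal A^c$ we have
$$\Lambda\ge (I_\zeta/p_\zeta)\,e^{-(\varrho-\tau)^2/2-o(\ell)},$$
and $(\varrho-\tau)^2/2\le(b-1+\kappa)_+^2\ell$. This proves (a).

(b) The expected weight of $\mathcal A^c$ is at most $e$. If $v\ne0$, let $y=(v+N)\cdot v/|v|$. Then $\mathbb E[\Lambda\,|\,y]\le e^{y^2/2}$, which is at most $K^{b'^2+o(1)}$ whp. So $\mathcal A$ has weight at most $K^{b'^2-1+o(1)}$ whp. Markov's inequality completes the proof.

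(c) Let $\mathcal B=\{\zeta\cdot N>\varrho^2+\kappa\ell\}$. A Gaussian change of measure bounds the expected weight of $\mathcal B\setminus\mathcal A$ by $eK^{-\kappa^2/4}$. By (a) and the proof of (b), $\mathcal A\cup\mathcal B$ has posterior mass $o(1)$ whp. Elsewhere $\Lambda/Z\le K^{b^2+2\kappa}$ whp. Hence, for all unit vectors $f$ simultaneously,
$$\int_{(\mathcal A\cup\mathcal B)^c}(\zeta\cdot f)^2\,\frac{\Lambda}{Z}\,d\nu\le2C\ell K^{b^2+2\kappa-1}=o(1).$$
Together with $|\zeta|\le\sqrt{2\ell}$, this proves (c). □

In our applications the condition on $u$ follows from invariance under a group. When $\zeta=0$, we draw $u$ from any invariant law.

## IV. QUADRATIC-GAUSSIAN EQUILIBRIUM

We now present the first main result.

**Theorem 2.** *In the Q-G setting, let $\rho>-1/2$. Then $D(c)$ is attainable with weak SI for every $c\in[c^*,1]$ such that $c\sqrt{1-c^2}\le\omega$. In particular:*

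*(a) the full revelation pair $(r,0)$ is attainable, however large $r$ is;*

*(b) if also $r+\rho\ge0$, the entire efficient frontier is attainable, including the Stackelberg pair $D(c^*)$.*

The message will be an orthonormal basis of $\mathbb R^n$. Up to sign, one basis vector is nearly parallel to $cX^n+\sqrt{1-c^2}\,X'^n$. The transmitter does not say which one.

*Proof.* Since $\rho>-1/2$, we have $\psi^*<\pi/4$ and $c^*>1/\sqrt2$. On $[c^*,1]$, therefore, $c\sqrt{1-c^2}\le\frac12\sin2\psi^*=\omega/A$. If $r+\rho\ge0$, then $A\ge1$, so (b) follows from the first assertion. Part (a) is the case $c=1$.

By closedness, we may assume $c^*<c<1$ and $c\sqrt{1-c^2}<\omega$. Write $t=t(c)$ and $t'=t'(c)$. By (2), $g(c)>g(1)=1+2\rho>0$ and $g'(c)=2(t+ct'-c)<0$. Also $c-t+ct'=c-\omega/\sqrt{1-c^2}<0$. Therefore
$$2t>c,\qquad |t-c|+ct'<0. \tag{3}$$
In particular, the concave function $t(\cdot)$ decreases on $[c,1]$.

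Fix a small $\eta\in(0,c-1/\sqrt2)$. Constants in $O(\cdot)$ do not depend on $\eta$. Let $n$ be the largest integer with $\gamma nc^2/2\le\log n$, so that
$$\Gamma c^2/2=\log n-o(1).$$
We describe a block by $x=x^n/\sqrt n$ and $y=(x^n+\theta^n)/\sqrt n$. Let $\mathcal H$ be the group of signed permutations, and let
$$\mathcal C=\{\text{typical blocks with }\max_j|x_j|\in I\},\qquad I=[c-\eta^2,\ c+\eta].$$

For a typical block, $y$ is $(1+\rho+o(1))x$ plus an orthogonal vector of length $\omega+o(1)$. Hence
$$y_1\le t(\min(x_1,1))+o(1)\quad\text{if }x_1\ge0. \tag{4}$$
Each typical orbit contains a *reference block*, with $x_1=c+2\eta^2$ and $y_1=t(x_1)+o(1)$. This block lies in $\mathcal C$. Note also that if one coordinate of a typical $x$ has magnitude at least $c-\eta^2$, then the remaining coordinates have total norm below $1/\sqrt2$.

Fix $\mu\in\mathcal M$ and a typical true block. Let $a=\langle\xi\rangle$ be the posterior mean. The transmitter's cost is $|y|^2-\Pi$, where
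$$\Pi=2y\cdot\mathbb Ea-\mathbb E|a|^2.$$
By sign symmetry, Lemma 3 applies. In Steps 1–3 we may thus condition the prior on $\mathcal C$, so that $|\xi|\le2$ and $|a|\le2$.

*Step 1: Coordinates below the threshold are ignored on average.* We claim that
$$\sum_{j:\,|x_j|<c-\eta^2}(\mathbb Ea_j)^2=o(1). \tag{5}$$
The map $w\mapsto a$ is the gradient of a convex function that is invariant under signed permutations. So $a_j$ is odd and nondecreasing in $w_j$, and $|w_i|>|w_j|$ implies $|a_i|\ge|a_j|$. Consequently,
$$a_j^2\le4/R_j,\qquad R_j=\#\{i:|w_i|\ge|w_j|\}.$$
The variables $|w_i|$ are independent, and each stochastically dominates $|N_i|$.

If $|x_j|<c-\eta^2$, then $|w_j|\le(1-\eta^2/2)\sqrt{2\log n}$ whp. Then $R_j\to\infty$ in probability, and $\mathbb Ea_j=o(1)$. This handles the boundedly many terms of (5) with $|x_j|>c/2$.

For the other terms, let $\mathbb E_0$ be the expectation with $x_j$ replaced by zero. Then $\mathbb E_0a_j=0$, and $R_j$ dominates a uniform variable on $\{1,\dots,n\}$. The likelihood ratio of the two laws has variance $e^{\Gamma x_j^2}-1$. By Cauchy–Schwarz,
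$$(\mathbb Ea_j)^2\le\frac{4(1+\log n)}{n}\big(e^{\Gamma x_j^2}-1\big)\le n^{-1/2+o(1)}x_j^2 .$$
Summing over $j$ proves (5).

*Step 2: A coordinate above the threshold is found.* Suppose $x_1\ge c+2\eta^2$. Let the subscript $\perp$ denote coordinates $2,\dots,n$. We claim that whp
$$\operatorname{dist}(a_1,I)=o(1),\qquad |a_\perp|=o(1). \tag{6}$$
Let $F=\{\xi_1\in I\}$. It has prior mass $1/(2n)$. On $F$ we have $|\xi_\perp|\le1/\sqrt2$, and off $F$ we have $\xi_1\le1/\sqrt2$. Let $\lambda=\exp(\sqrt\Gamma\xi_1w_1-\Gamma\xi_1^2/2)$ be the factor of $\Lambda$ that comes from the first coordinate.

Condition on $w_1$, restrict the prior to $F$ or to $F^c$, and reweight it by $\lambda$. In both cases, the law of $\sqrt\Gamma\xi_\perp$ is invariant under signed permutations. Lemma 4 applies with $K=n$, $v=\sqrt\Gamma x_\perp$ and $b'=1/(c\sqrt2)<1$. On $F$ we may also take $b=b'$. Hence, whp,
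$$Z_F\ge e^{-o(\Gamma)}\int_F\lambda\,d\mu,\qquad Z_{F^c}\le e^{o(\Gamma)}\int_{F^c}\lambda\,d\mu .$$

Put $f(z)=zx_1-z^2/2-c^2/2$, which increases for $z\le x_1$. The set $\{|\xi_1|>\eta^2/8\}$ has prior mass at most $256/(\eta^4n)$. Splitting $F^c$ accordingly gives, whp,
$$\Gamma^{-1}\log Z_F\ge\min_If-o(1),\qquad \Gamma^{-1}\log Z_{F^c}\le\max\big(\eta^2/4,\ f(1/\sqrt2)\big)+o(1).$$
For $z\in I$,
$$f(z)=z(x_1-c)-(z-c)^2/2\ge\eta^2/2,$$
$$f(z)-f(1/\sqrt2)\ge(c-\eta-1/\sqrt2)^2/2.$$
So $F$ has posterior mass $1-o(1)$ whp. Lemma 4(c), applied on $F$, now gives (6).

*Step 3: Best responses lie in $\mathcal C$.* By (6), the reference block earns
$$\Pi\ge g(c)-2\eta(c-t)_+-O(\eta^2)-o(1). \tag{7}$$
By (5), a typical block with $\max_j|x_j|<c-\eta^2$ earns $\Pi\le o(1)$.

If instead $\max_j|x_j|>c+\eta$, we may assume by symmetry that $x_1>c+\eta$. Then (4) gives $y_1\le t(c+\eta)+o(1)$, and (6) gives
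$$\Pi\le g(c)+2\eta(t-c)_++2\eta ct'+O(\eta^2)+o(1).$$
By (3), both bounds are below the right side of (7), once $\eta$ and then $\gamma$ are small. Lemma 2 therefore supplies an equilibrium $(\mu,h)$.

*Step 4: The costs.* Take a block of $\mathcal C$, arranged so that $x_1\in I$. By Step 1, $\mathbb Ea=(\bar a,0,\dots,0)+o(1)$, with $0\le\bar a\le c+\eta$. Let $m$ be the average of $\bar a$ under $\mu$, given $\mathcal C$.

Let $v=\int\mathbb E|a|^2d\mu$, where $a$ is again the exact posterior mean. Atypical true blocks contribute $o(1)$ to the averages below, because $|x|$, $|y|$ and $|a|$ have bounded fourth moments. Orthogonality of the estimation error and (4) give
$$v=\int x\cdot\mathbb Ea\,d\mu=cm+O(\eta)+o(1),$$
$$\int\Pi\,d\mu\le(2t-c)m+O(\eta)+o(1).$$
Almost every typical block earns at least as much as its reference block. By (7),
$$\int\Pi\,d\mu\ge(2t-c)c-O(\eta)-o(1).$$
Since $2t>c$ and $m\le c+\eta$, it follows that $m=c+O(\eta)+o(1)$. The costs $(\sigma_T^2-\int\Pi\,d\mu,\ 1-v)$ thus equal $D(c)+O(\eta)+o(1)$. As $\eta$ can be arbitrarily small, the theorem follows. □

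**Remark 1.** *Lemma 1(a) holds for every $\gamma$. Under the conditions of Theorem 2(b), with weak SI and long blocks, commitment therefore improves on the transmitter's best equilibrium by an arbitrarily small amount. The SI responsible for this would, on its own, lower the receiver's distortion only from $1$ to $1/(1+\gamma)$.*

## V. FINITE-ALPHABET EQUILIBRIUM

We next show that the effect does not depend on Gaussian sources or quadratic costs. Assume that the receiver has a unique optimal action when it knows that $X=x$, for each $x$, and also a unique optimal action under the prior $p$. This holds for generic $d_D$. Let $D^{\rm full}$ and $D^{\rm none}$ be the cost pairs when the receiver knows $X$ and when it knows nothing.

**Theorem 3.** *In the finite setting, with these uniqueness assumptions, suppose that $D_E^{\rm full}<D_E^{\rm none}$. Then $D^{\rm full}$ is attainable with weak SI.*

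The message will assign an address with $K$ digits to each source letter. One of the digits nearly determines the letter, and the others are decoys.

*Proof.* Constants $C$, and those in $O(\cdot)$ terms involving $\delta$, depend only on the source, the costs and $\phi$. Fix a sufficiently small $\kappa>0$, depending on the same data. By Dirichlet's approximation theorem, there are arbitrarily large integers $q\ge3$ and distributions $p'$ with denominator $q$ such that $q\|p-p'\|_1\le\kappa^2$. Fix a large such $q$ and put $\delta=\kappa/q$. Set
$$K=\Big\lfloor\tfrac12\log_q\frac1\gamma\Big\rfloor,\qquad L=\Big\lceil\frac{2\log K}{(1-\delta)\gamma q^K}\Big\rceil,\qquad n=q^KL.$$
As $\gamma\to0$, we have $L>K\to\infty$ and
$$(1-\delta)\Gamma/2=\log K+o(1). \tag{8}$$

*Step 1: The code.* Index the positions by $\{1,\dots,q\}^K\times\{1,\dots,L\}$, and call the first $K$ coordinates *digits*. Let $\mathcal H$ be generated by permutations of the digits and by permutations of the values of any one coordinate. Let $\mathcal H_k$ be the subgroup that leaves digit $k$ untouched.

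Let $P_k$ project onto the $qd$-dimensional space of vectors that depend only on digit $k$. These spaces are mutually orthogonal apart from the constants. For typical $x$, we have $|\Phi(x)|=1+o(1)$, and the constant component of $\Phi(x)$ has norm $O(n^{-1/4})$. Hence $\sum_k|P_k\Phi(x)|^2\le1+o(1)$.

Under $\mathcal H$, the functions of the position split into irreducible subspaces of dimensions
$$\binom Kj(q-1)^j(L-1)^{j'},\qquad 0\le j\le K,\quad j'\in\{0,1\}.$$
This is the standard decomposition of the Hamming scheme [21]. For $\mathcal H_k$, the same dimensions occur with $K-1$ in place of $K$. All nontrivial components thus have dimension at least $K-1$. It follows that
$$\operatorname{avg}_\sigma\,(\sigma f)(\sigma f)^{\mathsf T}\preceq\frac{|f|^2}{K-1}I \tag{9}$$
if $\sigma$ ranges over $\mathcal H$ and $f$ has no constant component, or if $\sigma$ ranges over $\mathcal H_k$ and $P_kf=0$. Indeed, the left side has trace $|f|^2$, and each eigenspace with a nonzero eigenvalue is invariant and contains no nonzero fixed vector.

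A *codeword* is a sequence with frequencies $p'$ that depends on a single digit. There are at most $Kq!$ codewords, and $\mathcal H$ acts transitively on them. Let
$$\mathcal C=\{\text{typical blocks with }|P_k\Phi(x)|^2\ge1-2\delta\text{ for some }k\}.$$
Membership of a typical block depends only on $x$, and we write $x\in\mathcal C$. The index $k$ is unique, and we call it the digit of $x$. Put $m(x)=P_k\Phi(x)$, so that $|\Phi(x)-m(x)|^2\le3\delta$.

Group the positions by the value of digit $k$. Let $\chi(x)$ replace each letter by the most frequent letter in its group. If a fraction $e_j$ of group $j$ is changed, the variance of $\phi$ in that group is at least $e_j/C$, because $\phi$ is one-to-one. Hence $q^{-1}\sum_je_j\le C\delta$, and
$$\frac1n\#\{i:x_i\ne\chi(x)_i\}\le C\delta,\qquad |m(x)-\Phi(\chi(x))|^2\le\frac Cq\sum_je_j^2\le C\kappa\delta. \tag{10}$$
The frequencies of $\chi(x)$ are multiples of $1/q$, and they lie within $C\delta<1/q$ of $p'$. So $\chi(x)$ is a codeword.

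Distinct codewords with the same digit have images under $\Phi$ at squared distance at least $\delta/(C\kappa)$. For small $\kappa$, and $x,\xi\in\mathcal C$ with the same digit, (10) therefore gives
$$\chi(x)\ne\chi(\xi)\ \Longrightarrow\ |m(x)-m(\xi)|^2\ge3\delta. \tag{11}$$
Finally, each typical orbit contains a *reference block* that differs from a codeword in a fraction at most $\kappa\delta$ of the positions. This block lies in $\mathcal C$, and $\chi$ maps it to that codeword.

*Step 2: The weight of wrong codewords.* Fix $\mu\in\mathcal M$ and a typical true block with source sequence $x$. Since $\mathcal H$ is transitive on positions, $\int\Phi\,d\mu=0$. By Lemma 3, we may condition the prior on $\mathcal C$. Let $F=\{\xi:\chi(\xi)=\chi(x)\}$ if $x\in\mathcal C$, and $F=\emptyset$ otherwise. Let $R=\mathcal C\setminus F$.

We have $\mu(R)\ge1/2$. By (9) and the bound on constant components, Lemma 4(a) applies to the law of $\sqrt\Gamma\,\Phi(\xi)$ given $R$, with $b=1+\delta$. Thus, whp,
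$$Z_R\ge e^{-\delta^2\Gamma}. \tag{12}$$

For $\xi$ with digit $k$, write $m=m(\xi)$, $\zeta=\Phi(\xi)-m$, and
$$\lambda=\exp(\sqrt\Gamma\,m\cdot w-\Gamma|m|^2/2).$$
Then $\mathbb E[\Lambda\,|\,P_kN]=\lambda\, e^{\Gamma\zeta\cdot\Phi(x)}$. The group $\mathcal H_k$ fixes $m$ and $\chi(\xi)$, and averages $\zeta$ to zero. By (9) and the inequality $e^z\le1+z+z^2e^{|z|}$,
$$\operatorname{avg}_{\sigma\in\mathcal H_k}e^{\Gamma(\sigma\zeta)\cdot\Phi(x)}\le1+C\Gamma^2K^{-1}e^{2\sqrt\delta\,\Gamma}\le2 .$$
So, given $P_kN$, the expected weight of an $\mathcal H_k$-invariant set of blocks with digit $k$ is at most twice the integral of $\lambda$ over it.

Let $B=\{k:|P_k\Phi(x)|>\delta/10\}$. It has at most $200/\delta^2$ elements. If $\xi\in R$ has digit $k$, then
$$2m\cdot\Phi(x)-|m|^2=|P_k\Phi(x)|^2-|P_k\Phi(x)-m|^2\le1-2\delta,$$
either because the first term is below $1-2\delta$, or by (11). Each digit has prior mass $1/K$, and $P_kN$ has fixed dimension. By (8), the part of $R$ with digit in $B$ therefore has weight at most $e^{-\delta\Gamma/2+o(\Gamma)}$ whp.

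For digits outside $B$, we have $m\cdot\Phi(x)\le\delta/9$. Their total expected weight is at most $2e^{\delta\Gamma/9}$. Hence, whp,
$$Z_R\le e^{\delta\Gamma/8}. \tag{13}$$
By a Gaussian change of measure, the blocks with digit outside $B$ that violate
$$m\cdot N\ge\sqrt\Gamma\,(|m|^2-\sqrt\delta) \tag{14}$$
have expected weight at most $2e^{\delta\Gamma/9-\delta\Gamma/2+o(\Gamma)}$.

Let $\langle\cdot\rangle_R$ denote the posterior conditioned on $R$. Comparing these bounds with (12) shows that, whp, all but $o(1)$ of its mass has digit outside $B$ and satisfies (14).

*Step 3: On $R$, the beliefs are close to the prior.* Gaussian integration by parts gives
$$\mathbb E\langle m\cdot N\rangle_R=\sqrt\Gamma\;\mathbb E\big[\langle|m|^2\rangle_R-\langle m\rangle_R\cdot\langle\Phi\rangle_R\big].$$
By (8) and a union bound, $\max_k|P_kN|/\sqrt\Gamma$ is bounded in $L^2$ and is at most $1$ whp. Violations of (14) therefore contribute $o(\sqrt\Gamma)$ to the left side. We obtain $\mathbb E[\langle m\rangle_R\cdot\langle\Phi\rangle_R]\le\sqrt\delta+o(1)$. Since $|\zeta|^2\le3\delta$,
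$$\mathbb E|\langle m\rangle_R|^2\le C\sqrt\delta .$$

Under $\langle\cdot\rangle_R$, let $\pi_k$ be the mass of digit $k$, and let $\pi_k'$ be the part of it that violates (14). Let $\bar m_k=\langle m\mathbf 1_{\text{digit }k}\rangle_R$. Whp, for all $k$,
$$|\bar m_k|\ge\bar m_k\cdot N/\sqrt\Gamma\ge(\pi_k-\pi_k')/2-2\pi_k'.$$
Also $\sum_k|\bar m_k|^2=|\langle m\rangle_R|^2+o(1)$ and $\mathbb E\sum_k\pi_k'=o(1)$. Hence
$$\mathbb E\sum_k\pi_k^2\le C\sqrt\delta .$$

To a codeword $\chi$, associate the vector with entries $n^{-1/2}(\mathbf 1\{\chi_i=z\}-p'(z))$, indexed by positions $i$ and letters $z$. These vectors have norm at most one, and they are orthogonal for different digits. Their average under $\langle\cdot\rangle_R$ thus has squared norm at most $\sum_k\pi_k^2$. With (10), this gives
$$\mathbb E\,\frac1n\sum_i\sum_z\big|\langle\mathbf 1\{\xi_i=z\}\rangle_R-p(z)\big|\le C\delta^{1/4}. \tag{15}$$
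By contrast, (10) shows that every $\xi\in F$ agrees with $x$ outside a fraction $C\delta$ of the positions.

*Step 4: The receiver learns almost everything or almost nothing.* Let $\pi$ be the posterior mass of $F$. We claim that $\mathbb E\,\pi(1-\pi)=o(1)$. This is trivial unless $x\in\mathcal C$. In that case, let $u=m(x)/|m(x)|$ and $f(\xi)=u\cdot\Phi(\xi)$. Integration by parts in the direction $u$ gives
$$\mathbb E\big[\langle f^2\rangle-\langle f\rangle^2\big]=\Gamma^{-1/2}\,\mathbb E\big[(u\cdot N)\langle f\rangle\big]=o(1).$$
We have $f\ge3/4$ on $F$, and $f\le1/4$ whenever $\xi$ and $x$ have different digits. The remaining blocks lie in $R$ and have digit in $B$, so their mass is $o(1)$ whp. The claim follows.

By the uniqueness assumptions, a belief within a fixed distance of $p$, or of a point mass, forces the corresponding action. Combine this with the claim, (15), Markov's inequality and typicality. Under every Bayes rule, the pair of expected costs at the true block is
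$$(\mathbb E\pi)\,D^{\rm full}+(1-\mathbb E\pi)\,D^{\rm none}+O(\delta^{1/4})+o(1). \tag{16}$$

*Step 5: The equilibrium.* Let $x$ be a reference block, with digit $k$. For $\xi\in F$, (10) gives $|m-\Phi(x)|^2\le C\kappa\delta\le\delta/4$. Also $\mu(F)\ge1/(Kq!)$. By (8), whp,
$$\int_F\lambda\,d\mu\ge e^{3\delta\Gamma/8-o(\Gamma)}.$$
Condition on $P_kN$, restrict the prior to $F$, and reweight it by $\lambda$. The resulting law of $\sqrt\Gamma\zeta$ is $\mathcal H_k$-invariant. By (9), Lemma 4(a) applies to it with $b<1$, so $Z_F\ge e^{\delta\Gamma/3}$ whp. Then (13) gives $\mathbb E\pi=1-o(1)$.

By (16), up to errors $O(\delta^{1/4})+o(1)$, a reference block costs the transmitter $D_E^{\rm full}$, while every typical block outside $\mathcal C$ costs it $D_E^{\rm none}$. For small $\delta$ and then small $\gamma$, Lemma 2 supplies an equilibrium.

In this equilibrium, almost every typical block costs no more than its reference block. By (16), it has $1-\mathbb E\pi=O(\delta^{1/4})+o(1)$. The equilibrium costs are therefore $D^{\rm full}+O(\delta^{1/4})+o(1)$. Since $\delta$ can be arbitrarily small, the theorem follows. □

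**Remark 2.** *Theorem 3 applies even to a transmitter that wants the receiver to be wrong. Let $X$ be a uniform bit, and let the receiver guess it or abstain. For a right guess, a wrong guess and an abstention, let $d_D$ equal $0,1,1/4$, and let $d_E$ equal $1,0,2$.*

*Without SI, the transmitter can deviate by encoding an independent copy of the source. So in equilibrium at least half of the guesses are wrong, while the receiver guesses only if at most a quarter are wrong. Hence the receiver always abstains, at every block length. With weak SI, Theorem 3 gives equilibria in which it guesses almost every bit correctly.*

**Remark 3.** *Some condition on $d_E$ is needed. If $d_E=-d_D$, the same deviation shows that no equilibrium serves the receiver better than the SI alone. We do not claim that the conditions of Theorems 2 and 3 are necessary.*

## VI. DISCUSSION

We have shown that the equilibrium costs of long-block strategic communication can be discontinuous at zero side information. In the Q-G setting with $\rho>-1/2$ and $r+\rho\ge0$, sufficiently weak SI about the source lets exact equilibria approach every efficient outcome of the game with commitment. The Stackelberg costs of [1], [2] are then meaningful even when the transmitter cannot commit. In finite games with generic receiver costs, weak SI supports nearly full revelation whenever the transmitter prefers it to none.

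These are existence results, and uninformative equilibria remain. The blocks used are longer than $1/\gamma$, the message rate is unconstrained, and $\gamma_0$ depends on the desired accuracy. The proofs need weak SI because the symmetric lists they use are too short to reach the decoding threshold at a fixed signal-to-noise ratio as $n$ grows. It remains open whether exact equilibria approach the same costs at a fixed $\gamma>0$, and what they can achieve under a rate constraint.
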